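# THE BEST AND THE RANDOM ITERATE OF ZO-SIGNSGD HAVE DIFFERENT ERROR FLOORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-signSGD descends along the sign of a zeroth-order (ZO) gradient estimate built from $b$ samples and $q$ random directions per sample. Its convergence guarantee has a non-vanishing error floor and, as is customary, is stated for a random iterate in place of the best one. We show that this substitution can cost a polynomial factor. For smooth finite sums with component gradients bounded by $\sigma$, sampled with replacement, we determine the worst-case floors of both output rules up to absolute constants, for all $b$, $q$ and dimensions $d\ge2$. With $q=1$, the best and the random iterate have floors of order $\sigma/b$ and $\sigma/b^{3/4}$ in fixed dimension, and $\sigma/b^{3/4}$ and $\sigma/\sqrt b$ when $d\ge b$. The gap persists without data sampling. For a full batch of $n\ge6$ components, $d\ge3$, and $q$ above an absolute constant, the floors have order $\sigma/(nq)$ and $\sigma/(n^{3/4}q)$, against the earlier bound $O(\sigma d/\sqrt{nq})$.

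## 1 INTRODUCTION

Liu et al. (2019) introduced ZO-signSGD for black-box problems such as the design of adversarial examples. After $T$ iterations, their bound on the gradient norm is $O(\sqrt{d/T})$ plus a term that does not decrease with $T$. This term has order $\sigma(\sqrt{d/b}+d/\sqrt{bq})$ for mini-batches and $\sigma d/\sqrt{nq}$ for the full batch. To avoid searching the trajectory for its smallest gradient, they return a random iterate, following Ghadimi & Lan (2013).

We ask how far the non-vanishing term can be reduced, and whether the answer depends on the output rule. The usual descent argument gives the same bound for both rules. However, a biased method can climb in one region and descend slowly in another. The best iterate is then governed by the gradient during the climb, and the random iterate by the much larger gradient during the descent.

**Contributions** Our results concern smooth finite sums with bounded component gradients.

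- We determine both worst-case floors for sampling with replacement, for all $b,q\ge1$ and $d\ge2$ (Theorem 1).
- We determine both floors for the full batch when $d\ge3$, $n\ge6$ and $q$ exceeds an absolute constant (Theorem 2).
- The upper bounds hold in finite time for a sufficiently small smoothing parameter. Each lower bound uses one instance for all horizons and all step sizes and smoothing parameters in $(0,1]$.

**Table 1:** Orders of the two floors in some regimes, in units of $\sigma$.

| Regime | Best iterate | Random iterate |
|---|---|---|
| $q=1$, $d$ fixed | $b^{-1}$ | $b^{-3/4}$ |
| $q\le b$, $d\ge bq$ | $q/b+q^{1/4}b^{-3/4}$ | $\sqrt{q/b}$ |
| $q\ge b\ge d$ | $d/b+\sqrt d\,b^{-3/4}$ | $d/b+\sqrt d\,b^{-3/4}$ |
| Full batch, as in Theorem 2 | $1/(nq)$ | $1/(n^{3/4}q)$ |

**Related work** Bernstein et al. (2018) analyzed first-order signSGD with large batches, and Tao et al. (2026) gave matching $\ell_1$ bounds in terms of the total number of samples. Karimireddy et al. (2019) showed that rare large gradients can reverse the expected sign. Our mini-batch examples build on that mechanism. Safaryan & Richtárik (2021, Lemma 3) gave a third-moment condition under which one coordinate has the correct sign with probability above $1/2$. The first step of our upper bound is in the same spirit. Chen et al. (2020) showed that injected symmetric noise reduces the gap between median and mean. Here the oracle supplies such noise, but its size depends on the batch. Petrov et al. (2025) analyzed a modified ZO sign method with momentum, whereas we keep the original algorithm. For other nonlinear updates, Koloskova et al. (2023) characterized the bias of clipped SGD, and Hübler et al. (2024) distinguished mean from root-mean-square gradient guarantees for normalized SGD.

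## 2 ZO-SIGNSGD & ITS TWO OUTPUT RULES

**Problem setup** Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, where $d\ge2$ and $\Delta:=f(x_0)-\inf f<\infty$. We use the assumptions of Liu et al. (2019).

**A1:** Every $\nabla f_i$ is $L$-Lipschitz.

**A2:** $\|\nabla f_i(x)\|\le\sigma$ for every $i$.

The upper bounds need A2 only at the iterates. Our examples satisfy it everywhere.

The algorithm is
$$
x_{t+1}=x_t-\delta_t\operatorname{sign}\hat g(x_t),\qquad 
\hat g(x)=\frac d{bq}\sum_{i\in\mathcal I}\sum_{j=1}^q\frac{f_i(x+\mu u_{ij})-f_i(x)}{\mu}\,u_{ij},\tag{1}
$$
with $\operatorname{sign}0=0$. Each member of the batch $\mathcal I$ receives fresh independent directions, uniform on the unit sphere. The batch consists either of $b$ independent uniform indices or, in Sec. 5, of all $n$ indices.

**Error floors** Let $R\in\{0,\dots,T-1\}$ be independent of the run, with $\Pr(R=t)\propto\delta_t$. Define
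$$
\mathcal F_{\rm best}=\sup\inf\ \mathbb E\min_{t<T}\|\nabla f(x_t)\|,\qquad
\mathcal F_{\rm rand}=\sup\inf\ \mathbb E\|\nabla f(x_R)\|.
$$
The infimum is over $T$ and deterministic $\delta_t,\mu\in(0,1]$. The supremum is over instances with the given $d$ and $\sigma$ and any finite $L$ and $\Delta$. For sampling with replacement, $n$ is also free. Thus the algorithm may be tuned to the instance. By rescaling $x$, any other fixed cap on $\delta_t$ and $\mu$ gives the same floors.

**Notation** Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Put $H_\rho(y)=\min\{|y|,y^2/\rho\}$. Since $H_\rho(y)=y^2/\max\{|y|,\rho\}$, every vector $z$ satisfies
$$
\sum_lH_\rho(z_l)\ge H_\rho(\|z\|).\tag{2}
$$

## 3 THE SIGN OF A ZO GRADIENT ESTIMATE

**An arcsine formula** For a batch of gradients $G=(G_1,\dots,G_b)$, the linearization of $b\hat g$ is
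$$
S=\frac dq\sum_{i,j}\langle G_i,u_{ij}\rangle u_{ij}.
$$
Let $W_{ij}$ be copies of $W=\frac d2(u_1^2+u_2^2)$, and let $\Theta_{ij}$ be uniform angles, all independent. Set
$$
\bar W_i=\frac1q\sum_jW_{ij},\qquad A=\sum_i\bar W_iG_i,\qquad Z=\frac1q\sum_{i,j}W_{ij}\|G_i\|e^{\mathrm i\Theta_{ij}}.
$$
Let $\psi(y)=\frac2\pi\arcsin y$ for $|y|\le1$ and $\psi(y)=\operatorname{sign}y$ otherwise, with $\psi(0/0)=0$.

**Lemma 1** *Given $G$, the coordinate $S_l$ has the law of $A_l+\operatorname{Re}Z$. Moreover,*
$$
\mathbb E[\operatorname{sign}S_l\mid G]=\mathbb E[\psi(A_l/|Z|)\mid G],\tag{3}
$$
$$
\Pr(|S_l|\le\eta\mid G)\le C\sqrt{q\eta/\max_i\|G_i\|}.\tag{4}
$$

**Proof:** See Appendix 1. □

For $b=q=1$, (3) is the classical arcsine identity for the signs of two random projections. In general, it shows that all coordinates are smoothed at one common scale $|Z|$.

**Technical challenges** First, this scale depends on the batch. A batch that misses a rare large gradient has a small $|Z|$, so its signs carry disproportionate weight. A normal approximation based on the overall variance misses this effect. Second, applying the Berry–Esseen theorem to every coordinate loses a factor $d$. We apply it to only $O(q)$ coordinates and show that the errors in the others are square-summable.

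## 4 CONVERGENCE ANALYSIS AND MATCHING LOWER BOUNDS

We first bound the correlation between the true gradient and the update.

**Proposition 1** *Let $G_1,\dots,G_b$ be independent random vectors in the unit ball, not necessarily identically distributed. Put*
$$
M=\sum_i\mathbb EG_i,\qquad K=\|M\|,\qquad \Gamma^2=\sum_i\mathbb E\|G_i\|^2>0 .
$$
*Let $\tilde S$ be a linear combination of the $u_{ij}$, with arbitrary random coefficients, such that $\|\tilde S-S\|_\infty\le c_0/(db^2q)$ for a small absolute constant $c_0$. Then*
$$
\mathbb E\langle M,\operatorname{sign}\tilde S\rangle\ge cH_\Gamma(K)-C\min\{d,q\}\min\{1,\sqrt q/\Gamma\}-C\mathcal E,\tag{5}
$$
*where*
$$
\mathcal E=\frac1{1+\Gamma}\min\Big\{\sqrt d,\frac{\sqrt{bq}}{1+K}\Big\}.
$$
*The term $\mathcal E$ can be omitted if the $G_i$ are deterministic and $\Gamma^2\ge72q$.*

**Proof:** See Appendix 2. □

The next statement shows where the two output rules part. Write
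$$
\mathcal D(x)=\mathbb E\langle\nabla f(x),\operatorname{sign}\hat g(x)\rangle,\qquad 
\gamma=\frac{\Delta+\frac{Ld}2\sum_{t<T}\delta_t^2}{\sum_{t<T}\delta_t}.
$$
The best constant step size gives $\gamma=\sqrt{2dL\Delta/T}$.

**Proposition 2** *Assume A1. Suppose that at every iterate, with $y=\|\nabla f(x)\|$,*
$$
\mathcal D(x)\ge cH_s(y)-a\,\mathbf 1\{y<\lambda\}\tag{6}
$$
*for fixed $s,a,\lambda>0$. Then*
$$
\mathbb E\min_{t<T}\|\nabla f(x_t)\|\le\lambda+C(\gamma+\sqrt{s\gamma}),\qquad
\mathbb E\|\nabla f(x_R)\|\le C(a+\sqrt{sa}+\gamma+\sqrt{s\gamma}).
$$

**Proof:** See Appendix 3. □

The first bound depends on the largest gradient at which ascent is possible. The second depends on the largest rate of ascent. To show that both dependences are real, we join an ascending configuration of gradients to a slowly descending one.

**Proposition 3** *Consider either sampling scheme. For $\theta\in[0,1]$, let $g_i(\theta)=V_i+\alpha_i(\theta)e_1$, $i\le n$, have norm at most $3$, where $V_i\perp e_1$ and $\alpha_i$ is affine. Assume that every possible batch contains an index with $V_i\ne0$. Let $m(\theta)=\frac1n\sum_ig_i(\theta)$, let $h(\theta)=\mathbb E\operatorname{sign}S$ for batches drawn from these vectors, and let $\mathcal D_\theta=\langle m(\theta),h(\theta)\rangle$. Suppose that, for some $B\ge1$,*
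$$
h_1(\theta)>0\ \text{ for all }\theta,\qquad \mathcal D_0<0,\qquad \mathcal D_1\le B|\mathcal D_0|.
$$
*Then $\mathcal F_{\rm best}\ge c\sigma\|m(0)\|$ and $\mathcal F_{\rm rand}\ge c\sigma\|m(1)\|/B$.*

**Proof:** See Appendix 4. □

For the main result, put $Q=\min\{b,q\}$, $k=\min\{d,Q\}$, and
$$
\Lambda=k+\sqrt k\,Q^{1/4}+\min\{\sqrt d,(bQ)^{1/4}\},\qquad N=k+\min\{\sqrt d,\sqrt{bQ}\}.
$$

**Theorem 1** *Under A1 and A2, with sampling with replacement, for all $b,q\ge1$ and $d\ge2$,*
$$
\mathcal F_{\rm best}\asymp\frac{\sigma\Lambda}b,\qquad 
\mathcal F_{\rm rand}\asymp\frac{\sigma(N+\sqrt N\,b^{1/4})}b.\tag{7}
$$
*If $\mu\le c\sigma/(Ld^2b^3q)$, both upper bounds hold at every horizon $T$ after adding $C(\gamma+\sqrt{\sigma\gamma}\,b^{-1/4})$.*

**Proof:** See Appendix 5. □

We draw three consequences.

First, the output rule changes the required batch size. With $q=1$ and small $\epsilon$, a floor of $\epsilon\sigma$ in every dimension requires $b\asymp\epsilon^{-4/3}$ for the best iterate and $b\asymp\epsilon^{-2}$ for the random iterate.

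Second, both expressions in (7) are nondecreasing in $q$, whereas the bound of Liu et al. (2019) decreases in $q$. Additional directions reduce the variance, but they also remove the smoothing that limits the bias of the sign.

Third, the two floors have the same order when $q\ge b$. Under this sampling scheme, the separation is therefore caused by the ZO oracle.

## 5 THE FULL-BATCH VARIANT

Liu et al. (2019) single out sampling without replacement with $b=n$, which they call ZO-signGD. Only the directions are then random. A floor remains because the two-point estimate is skewed.

**Theorem 2** *There is an absolute constant $q_0$ such that, under A1 and A2, for the full batch with $d\ge3$, $n\ge6$ and $q\ge q_0$,*
$$
\mathcal F_{\rm best}\asymp\frac\sigma{nq},\qquad\mathcal F_{\rm rand}\asymp\frac\sigma{n^{3/4}q}.
$$
*If $\mu\le c\sigma/(L(dnq)^5)$, both upper bounds hold at every horizon $T$ after adding $C(\gamma+\sqrt{\sigma\gamma}\,(nq)^{-1/4})$.*

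**Proof:** See Appendix 6. □

Here additional directions do help, at the rate $1/q$, and the dimension disappears from both floors. Their ratio stays of order $n^{1/4}$ however large $q$ is.

## 6 CONCLUSION

We determined how far the non-vanishing term of ZO-signSGD can be reduced under bounded gradients, for sampling with replacement and for the full batch in the range of Theorem 2. In both settings, a random iterate can be polynomially worse than the best one. We have not counted the evaluations needed to identify the best iterate, and we do not claim that the terms involving $\gamma$ are tight. The floors for sampling without replacement with $1<b<n$ remain open.

## REFERENCES

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

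X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849, 2024.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes signSGD and other gradient compression schemes. *ICML*, 2019.

A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

S. Liu, P.-Y. Chen, X. Chen, and M. Hong. signSGD via zeroth-order oracle. *ICLR*, 2019.

E. Petrov et al. Leveraging coordinate momentum in SignSGD and Muon: Memory-optimized zero-order. arXiv:2506.04430, 2025.

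M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# APPENDIX

## 1 AUXILIARY LEMMAS

We use three classical inequalities for independent summands.

- *Berry–Esseen.* If $X_i$ are centered with total variance $\nu^2$, the distribution function of $\sum X_i/\nu$ differs from the standard normal one, $\Phi$, by at most $C\sum\mathbb E|X_i|^3/\nu^3$.
- *Rosenthal.* Centered vectors in a Hilbert space satisfy $\mathbb E\|\sum Y_i\|^p\le C_p[(\sum\mathbb E\|Y_i\|^2)^{p/2}+\sum\mathbb E\|Y_i\|^p]$ for $p\ge2$.
- *Chernoff.* A sum $U$ of variables in $[0,1]$ satisfies $\Pr(U\le\mathbb EU/2)\le e^{-\mathbb EU/8}$.

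For $d=2$ we have $W=1$. Otherwise $2W/d$ has the law $\mathrm{Beta}(1,(d-2)/2)$. In both cases,
$$
\mathbb EW=1,\qquad \mathbb EW^p\le p!\ \ (p\in\mathbb N),\qquad\Pr(W\le w)\le w,\qquad\mathbb EW^{-1/2}\le2 .
$$

**Proof of Lemma 1.** The matrix $(ge_l^\top+e_lg^\top)/2$ has eigenvalues $(g_l\pm\|g\|)/2$, and its other eigenvalues vanish. Diagonalize it and use polar coordinates in the corresponding plane. This shows that $d\langle g,u\rangle u_l$ has the law of $W(g_l+\|g\|\cos\Theta)$. Summing gives the first claim.

Given $G$, the $W_{ij}$ and $|Z|$, the argument of $Z$ is uniform. Since $\mathbb E\operatorname{sign}(y+\cos\Theta)=\psi(y)$, (3) follows.

For (4), condition on everything except one angle belonging to the largest $G_i$. Then use $\sup_z\Pr(|a\cos\Theta-z|\le\eta)\le C\sqrt{\eta/a}$ with $a=W\|G_i\|/q$. □

Let $J_0(y)=\mathbb Ee^{\mathrm iy\cos\Theta}$ be the Bessel function, and put
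$$
\zeta(t)=\mathbb E|J_0(tW)|,\qquad U=\sum_i\|G_i\|^2,\qquad U'=\sum_i\|G_i\|.
$$

**Lemma 2** *We have $\zeta(t)\le(1+ct^2)^{-1/4}$. Fix a batch in the unit ball. Suppose that either $U\ge18$ and $\tau=\sqrt{U/q}$, or $U'\ge18$ and $\tau=U'/\sqrt{bq}$. Then, for every $i$,*
$$
\prod_{j\ne i}\zeta(t\|G_j\|/q)^q\le(1+ct^2\tau^2)^{-2}.\tag{8}
$$
*Given the batch, $S_l$ has density at most $C/\tau$, $Z$ has planar density at most $C/\tau^2$, and $\mathbb E|Z|^{-3/2}\le C\tau^{-3/2}$.*

**Proof:** The bound $|J_0(y)|\le|y|^{-1/2}$ gives $\zeta(t)\le2|t|^{-1/2}$. The bound $|J_0(y)|\le1-c\min\{1,y^2\}$, with $\Pr(W\ge1/2)\ge1/2$, gives $\zeta(t)\le1-c\min\{1,t^2\}$. These prove the first claim for $|t|\ge8$ and $|t|\le8$ respectively. Bernoulli's inequality then yields
$$
\zeta(t\|G_j\|/q)^q\le(1+ct^2\|G_j\|^2/q)^{-1/4}.
$$

Numbers in $[0,1]$ with sum $V\ge18$ can be split greedily into nine groups, each of sum at least $V/18$. Apply this to the $\|G_j\|^2$, or to the $\|G_j\|$ followed by Cauchy–Schwarz. Each group then has $\sum\|G_j\|^2\ge cq\tau^2$, so it contributes a factor at most $(1+ct^2\tau^2)^{-1/4}$. Eight groups avoid $i$, which proves (8).

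The left side of (8) dominates the characteristic function of $S_l$ at $t$, and that of $Z$ at frequencies of modulus $t$. Fourier inversion gives the density bounds. For the last claim, integrate separately over $|Z|\le\tau$ and $|Z|>\tau$. □

**Lemma 3** *Suppose that the joint law of finitely many vectors $V_l\in\mathbb R^r$ is invariant under changing the sign of any one of them. Then, for every fixed $z$,*
$$
\mathbb E\sup_{\alpha\in\mathbb R^r}\Big|\sum_lz_l\operatorname{sign}\langle\alpha,V_l\rangle\Big|\le C\sqrt r\,\|z\|.
$$

**Proof:** Take $\|z\|=1$, multiply the $V_l$ by independent random signs, and condition on the $V_l$. The function $\operatorname{sign}\langle\alpha,\cdot\rangle$ is a difference of two indicators of homogeneous open halfspaces. This class has VC dimension at most $r$, so its $\epsilon$-covering number in $L^2$ of any probability measure is at most $(2/\epsilon)^{Cr}$. Use the measure with weights $z_l^2$. Dudley's inequality bounds the expected supremum by $C\int_0^1\sqrt{r\log(2/\epsilon)}\,d\epsilon$. Both facts are in Vershynin (2018, Theorems 8.3.18 and 8.1.3). □

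Apply Lemma 3 with $V_l=(u_{ij,l})_{i,j}\in\mathbb R^{bq}$. Every linear combination $\tilde S$ of the directions then satisfies
$$
\|\mathbb E[\operatorname{sign}\tilde S\mid G]\|\le CD,\qquad D:=\min\{\sqrt d,\sqrt{bq}\}.\tag{9}
$$

## 2 PROOF OF PROPOSITION 1

Steps 1–4 treat $h=\mathbb E\operatorname{sign}S$, and Step 5 passes to $\tilde S$. Put
$$
Y_i=\bar W_iG_i-\mathbb EG_i,\qquad\xi=\sum_iY_i=A-M,\qquad B_i=\frac{\|G_i\|}q\sum_jW_{ij}\cos\Theta_{ij}.
$$
Define $a_l\ge0$ by $a_l^2=\Gamma^{-2}\sum_i\mathbb EG_{il}^2$, so that $\sum_la_l^2=1$. The moments of $W$ and Rosenthal's inequality give
$$
\sum_i\mathbb E\big(Y_{il}^2+|Y_{il}|^3\big)\le Ca_l^2\Gamma^2,\qquad\sum_i\mathbb EB_i^4\le\frac{C\Gamma^2}{q^2},\tag{10}
$$
$$
\mathbb E|Z|^2\le2\Gamma^2/q,\qquad\mathbb E\|\xi\|^{12}\le C(1+\Gamma)^{12}.\tag{11}
$$

**Step 1: one coordinate.** The variance $\nu_l^2$ of $S_l$ lies in $[\Gamma^2/(2q),3\Gamma^2]$. Its $i$th centered summand is $G_{il}-\mathbb EG_{il}$ plus an average of $q$ conditionally independent centered terms. The third absolute moment of this summand is at most
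$$
C\big(\operatorname{Var}G_{il}+q^{-3/2}\mathbb E\|G_i\|^3\big),
$$
which is at most $C$ times its variance. Berry–Esseen therefore gives
$$
|h_l-(2\Phi(M_l/\nu_l)-1)|\le C/\nu_l,\qquad\text{hence}\qquad|h_l|\le C(1+|M_l|)/\nu_l.\tag{12}
$$

If $|M_l|$ exceeds a large constant, then $M_lh_l\ge cH_{\nu_l}(M_l)$. This follows from Chebyshev's inequality when $|M_l|\ge2\nu_l$, and from (12) otherwise. For smaller $|M_l|$, both $|M_lh_l|$ and $H_{\nu_l}(M_l)$ are at most $C\min\{1,1/\nu_l\}$. In all cases,
$$
M_lh_l\ge cH_\Gamma(M_l)-C\min\{1,\sqrt q/\Gamma\}.\tag{13}
$$
If $d\le q$, summing (13) and using (2) proves the bound for $h$. In Steps 3 and 4 we assume $d>q$.

**Step 2: atypical batches.** Define
$$
\mathcal A=\{U\ge\max(36,\Gamma^2/2)\},\qquad\mathcal A'=\{U'\ge\max(36,K/2)\},\qquad\mathcal N=(\mathcal A\cup\mathcal A')^c.
$$
Since $\mathbb EU=\Gamma^2$ and $\mathbb EU'\ge K$, Chernoff's bound gives $\Pr(\mathcal A^c)\le Ce^{-\Gamma^2/8}$ and $\Pr(\mathcal N)\le Ce^{-(\Gamma^2+K)/16}$. Consequently,
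$$
KD\Pr(\mathcal N)\le C\mathcal E.\tag{14}
$$
By (9), the event $\mathcal N$ contributes at most $C\mathcal E$ in absolute value to the sum of $M_lh_l$ over any fixed set of coordinates.

Outside $\mathcal N$ we use the pointwise inequality
$$
M_l\,\psi(A_l/|Z|)\ge cH_{|Z|}(M_l)-CH_{|Z|}(\xi_l).\tag{15}
$$
To check it, note that $|\psi(y)|\asymp\min\{1,|y|\}$. If $|\xi_l|\le|M_l|/2$, the left side is at least $cH_{|Z|}(M_l)$. Otherwise, its absolute value and $H_{|Z|}(M_l)$ are both at most $CH_{|Z|}(\xi_l)$.

Let
$$
\mathcal R=\sum_lH_{|Z|}(\xi_l)\le\min\{\sqrt d\,\|\xi\|,\ \|\xi\|^2/|Z|\}.
$$
Lemma 2 applies on $\mathcal A$ with $\tau\ge c(1+\Gamma)/\sqrt q$, and on $\mathcal A'$ with $\tau\ge c(1+K)/\sqrt{bq}$. By (11) and Cauchy–Schwarz,
$$
\mathbb E[\|\xi\|^6;\mathcal A^c]^{1/6}\le C(1+\Gamma)e^{-\Gamma^2/96}\le C/(1+\Gamma).
$$
Hölder's inequality with exponents $3$ and $3/2$ now gives
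$$
\mathbb E[\mathcal R;\mathcal A]\le C\sqrt q\,(1+\Gamma),\qquad\mathbb E[\mathcal R;\mathcal A'\setminus\mathcal A]\le C\mathcal E.\tag{16}
$$

**Step 3: the case $\Gamma^2<72q$.** By (11), $\Pr(|Z|\le2\Gamma)\ge1/2$. Hence
$$
\mathbb E[H_{|Z|}(K);\mathcal N^c]\ge H_\Gamma(K)/4-K\Pr(\mathcal N).
$$
Sum (15) over $l$ and use (2), (3), (14) and (16). This gives $\langle M,h\rangle\ge cH_\Gamma(K)-Cq-C\mathcal E$, which is the required bound because $\sqrt q/\Gamma\ge c$.

**Step 4: the case $\Gamma^2\ge72q$.** Put $\rho=\Gamma/\sqrt q\ge1$. Call $l$ *light* if $a_l^2\le\kappa/q$, where $\kappa\le1$ is a small absolute constant. At most $q/\kappa$ coordinates are not light, and for those we use (13).

Let $\omega(U)$ equal $0$ for $U\le\Gamma^2/4$, equal $1$ for $U\ge\Gamma^2/2$, and be linear in between. Put $h_l'=\mathbb E[\omega(U)\operatorname{sign}S_l]$. Since $1-\omega(U)$ vanishes on $\mathcal A$, Step 2 gives
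$$
\sum_{l\text{ light}}M_l(h_l-h_l')\ge-C\mathcal E.\tag{17}
$$
For a light $l$, write
$$
h_l'=\mathbb E\Big[\omega(U)\Big(\psi\Big(\frac{M_l+\xi_l}{|Z|}\Big)-\psi\Big(\frac{\xi_l}{|Z|}\Big)\Big)\Big]+r_l,\qquad r_l=\mathbb E[\omega(U)\operatorname{sign}(\xi_l+\operatorname{Re}Z)].\tag{18}
$$

*The main term.* Its integrand has the sign of $M_l$ or is zero. We have $\Pr(\mathcal A)\ge1-e^{-9}$. By Lemma 2, (10) and (11), we can choose a small constant $c'$, and then $\kappa$, so that the event
$$
\mathcal A\cap\{c'\rho\le|Z|\le4\rho\}\cap\{|\xi_l|\le c'\rho/2\}
$$
has probability at least $1/2$. Since $\psi'\ge2/\pi$ on $(-1,1)$, the main term has magnitude at least $c\min\{1,|M_l|/\rho\}$. This constant is unaffected by decreasing $\kappa$.

*The remainder.* We use a Lindeberg-type replacement. Let
$$
\chi_i(t)=\mathbb E[e^{\mathrm it(Y_{il}+B_i)}\mid G_i],\qquad\Pi_i=\prod_{j<i}\bar\chi_j\prod_{j>i}\chi_j .
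$$
Telescoping gives $\operatorname{Im}\prod_i\chi_i=\sum_i\Pi_i\operatorname{Im}\chi_i$. When $U\ge\Gamma^2/4$, (8) gives $|\Pi_i|\le(1+ct^2\rho^2)^{-2}$. The conditional symmetry of $B_i$ gives
$$
\operatorname{Im}\chi_i=\mathbb E[\sin(tY_{il})\cos(tB_i)\mid G_i].
$$
We linearize this using $|\sin y\cos z-y|\le|y|^3+|y|z^2$. For the linear term, independence gives
$$
\mathbb E[Y_{il}\,\Pi_i\,\omega(U-\|G_i\|^2)]=0.
$$
The difference $\omega(U)-\omega(U-\|G_i\|^2)$ lies in $[0,4\|G_i\|^2/\Gamma^2]$ and vanishes unless $U\ge\Gamma^2/4$. Thus, for $t>0$,
$$
\begin{aligned}
\Big|\mathbb E\Big[\omega(U)\operatorname{Im}\prod_i\chi_i\Big]\Big|
&\le\frac C{(1+ct^2\rho^2)^2}\sum_i\mathbb E\Big[\frac{t|Y_{il}|\|G_i\|^2}{\Gamma^2}+t^3|Y_{il}|^3+t^3|Y_{il}|B_i^2\Big]\\
&\le C\,\frac{ta_l+t^3\rho^2(qa_l^2+a_l)}{(1+ct^2\rho^2)^2},
\end{aligned}
$$
by (10) and Cauchy–Schwarz. Now use $\operatorname{sign}y=\frac2\pi\int_0^\infty\sin(ty)\,dt/t$, whose partial integrals are uniformly bounded. Since $qa_l^2\le\sqrt q\,a_l$, we obtain
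$$
|r_l|\le C\sqrt q\,a_l/\rho\le C\sqrt\kappa,
$$
with $C$ independent of $\kappa$.

If $|M_l|\ge\rho$ and $\kappa$ is small, the remainder is at most half of the main term. If $|M_l|<\rho$, apply the arithmetic–geometric mean inequality to $|M_lr_l|$. In both cases,
$$
M_lh_l'\ge cH_\rho(M_l)-Cqa_l^2/\rho .
$$
These errors sum to at most $Cq/\rho=Cq\sqrt q/\Gamma$, and $H_\rho\ge H_\Gamma$. Together with (2), (13) and (17), this proves the bound for $h$.

**Step 5: from $S$ to $\tilde S$.** On $\mathcal N$, the change is at most $C\mathcal E$, by (9) and (14). Outside $\mathcal N$, some $\|G_i\|\ge1/b$. By (4), each coordinate then changes sign with probability at most $C\sqrt{c_0/(db)}$. As $\|M\|_1\le\sqrt dK$, the resulting loss is at most
$$
C\sqrt{c_0}\,K/\sqrt b\le C\sqrt{c_0}\,\big(H_\Gamma(K)+\min\{1,1/\Gamma\}\big).
$$
The last inequality uses $\Gamma\le\sqrt b$ and treats $K\ge1$ and $K<1$ separately. For small $c_0$, the loss is absorbed in (5).

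If the $G_i$ are deterministic and $\Gamma^2\ge72q$, then $\Pr(\mathcal A)=1$, so the term $\mathcal E$ never arises. □

## 3 PROOF OF PROPOSITION 2

By smoothness and $\|\operatorname{sign}\hat g\|^2\le d$, every stopping time $T'\le T$ satisfies
$$
\mathbb E\sum_{t<T'}\delta_t\mathcal D(x_t)\le\gamma\sum_{t<T}\delta_t.\tag{19}
$$
On $[0,\infty)$, $H_s(y)$ dominates the convex function $y^2/(y+s)$. By Jensen's inequality, a variable $X\ge0$ with $\mathbb EH_s(X)\le v$ therefore has $\mathbb EX\le v+\sqrt{sv}$.

Taking $T'=T$ gives $\mathbb EH_s(\|\nabla f(x_R)\|)\le C(\gamma+a)$, which proves the second bound.

For the first, let $T'$ be the first time at which $\|\nabla f(x_t)\|<\lambda$, capped at $T$. Put $X=\mathbf 1\{T'=T\}\min_{t<T}\|\nabla f(x_t)\|$. Then (6) and (19) give $\mathbb EH_s(X)\le C\gamma$, and $\min_{t<T}\|\nabla f(x_t)\|\le\lambda+X$. □

## 4 PROOF OF PROPOSITION 3

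The first coordinate will serve as a clock that switches between the two configurations. We control it by the Poisson-equation method of stochastic approximation (Benveniste et al., 1990).

**A periodic instance.** By (4), $h(\theta)$ is continuous, so $h_1$ is bounded away from zero. For a periodic Lipschitz function $\theta:\mathbb R\to[0,1]$, let $\pi$ be the probability measure on one period with density proportional to $1/h_1(\theta(z))$.

For the best iterate, take $\theta\equiv0$. For the random iterate, let $\theta$ equal $1$ on an interval of $\pi$-measure $1/(4B)$ and $0$ elsewhere, apart from two short linear transitions. If the transitions are short enough, then $\pi(\mathcal D_\theta)<0$ in both cases.

Writing $z=\langle x,e_1\rangle$, define
$$
F_i(x)=\langle V_i,x\rangle+\int_0^z\alpha_i(\theta(z'))\,dz',\qquad F=\frac1n\sum_iF_i .
$$
Then $\nabla F_i(x)=g_i(\theta(z))$. Run (1) on these functions with $\delta_t,\mu\le\epsilon$. Below, $o(1)$ tends to zero with $\epsilon$, uniformly in the position, the horizon and the schedule. By (4), the expected sign is $h(\theta(z))+o(1)$.

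For a continuous function $\phi$ with the same period, let $\chi_\phi$ be a primitive of $(\phi-\pi(\phi))/h_1(\theta)$. It is periodic and $C^1$, so
$$
\mathbb E[\chi_\phi(z_{t+1})-\chi_\phi(z_t)\mid x_t]=-\delta_t\big(\phi(z_t)-\pi(\phi)+o(1)\big).\tag{20}
$$
Take $\phi=\|m(\theta)\|$ and start at a maximizer of $\chi_\phi$. Summing (20) gives, for every $T$,
$$
\mathbb E\|\nabla F(x_R)\|\ge\pi(\|m(\theta)\|)-o(1).\tag{21}
$$
For the second choice of $\theta$, the right side is at least $\|m(1)\|/(4B)-o(1)$. For the first choice, every iterate has gradient $m(0)$.

**Making the objective bounded below.** Take $\phi=\mathcal D_\theta$ and put $\Psi_t=F(x_t)-\chi_\phi(z_t)$. By (20) and smoothness,
$$
\mathbb E[\Psi_{t+1}-\Psi_t\mid x_t]=-\delta_t\big(\pi(\mathcal D_\theta)+o(1)\big).
$$
For small $\epsilon\le1/3$, this is at least $v\delta_t$, while $|\Psi_{t+1}-\Psi_t|\le v'\delta_t$. Here $0<v\le v'$ depend only on the instance.

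The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ shows that $\exp(-v\Psi_t/v'^2)$ is a supermartingale. Since $\chi_\phi$ is bounded, the maximal inequality gives
$$
\Pr\big(\inf_tF(x_t)\le1-R_0\big)\longrightarrow0\quad\text{as }R_0\to\infty,
$$
uniformly over the schedules.

Choose $\varphi$ with Lipschitz derivative in $[0,1]$, equal to the identity on $[-R_0,\infty)$ and constant on $(-\infty,-R_0-1]$. Put $f_i=F_i-F+\varphi(F)$. These functions have Lipschitz gradients of norm at most $6$, and their average $\varphi(F)$ is bounded below. The runs on $(f_i)$ and $(F_i)$ coincide while $F(x_t)>1-R_0$. For large $R_0$, both lower bounds therefore persist up to a constant factor.

Finally, replace $f_i(x)$ by $\frac\sigma{6\epsilon}f_i(\epsilon x)$. This enforces A2 and extends the range of $\delta_t$ and $\mu$ to $(0,1]$. □

## 5 PROOF OF THEOREM 1

### 5.1 UPPER BOUNDS

If $\min\{d,q\}>b$, then $k=b$ and the bounds follow from $\|\nabla f\|\le\sigma$. Otherwise $k=\min\{d,q\}$.

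Apply Proposition 1 to the sampled gradients divided by $\sigma$, with $\tilde S=b\hat g/\sigma$. By A1, $\|\tilde S-S\|_\infty\le bdL\mu/(2\sigma)$, so the condition on $\mu$ suffices. Since $\Gamma\le\sqrt b$, the second term of (5) equals $Ck\min\{1,\sqrt Q/\Gamma\}$. If $q>b$, then $k=d$ and $(1+\Gamma)\mathcal E\le k$. Hence both error terms in (5) are always at most $CN$.

Now suppose that $K\ge C_0\Lambda$ with $C_0\ge1$. Then $k\le K/C_0$ and $k\sqrt Q\le K^2/C_0$. Also $(1+\Gamma)\mathcal E\le\Lambda$: for $q\le b$, either $\sqrt d\le(bq)^{1/4}$, or $K\ge(bq)^{1/4}$ and so $\sqrt{bq}/K\le(bq)^{1/4}$. Both error terms are thus at most $CH_\Gamma(K)/C_0$, and they are absorbed for large $C_0$.

Multiply (5) by $\sigma/b$, and use $K=b\|\nabla f\|/\sigma$ and $\Gamma\le\sqrt b$. We obtain (6) with
$$
s=\sigma/\sqrt b,\qquad a=C\sigma N/b,\qquad\lambda=C_0\sigma\Lambda/b .
$$
Proposition 2 gives the finite-time bounds. Letting $\gamma\to0$ gives the upper bounds in (7).

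### 5.2 LOWER BOUNDS

**A family of examples.** Take orthonormal vectors $v_1,\dots,v_r\perp e_1$, with $r\le b$. Let $V^0$ equal each $v_j$ with probability $1/(8b)$, and $0$ otherwise. With an independent uniform sign $\varepsilon$, let a sample gradient be
$$
V^0-\frac1{16b}\sum_jv_j+\Big(\frac\alpha b+\frac{\varepsilon\beta}{\sqrt b}\Big)e_1,\qquad0<\alpha\le b,\quad0\le\beta\le\sqrt b .
$$
This law is realized by $16b$ equally likely components. Each has norm at most $3$ and a nonzero part orthogonal to $e_1$. We have
$$
M=\alpha e_1+\frac1{16}\sum_jv_j,\qquad\langle M,h\rangle=\alpha h_1+P,\qquad P:=\frac1{16}\sum_j\langle v_j,h\rangle.
$$
We claim that
$$
0<h_1\le\min\{1,C(1+\alpha)/\beta\}.\tag{22}
$$
The upper bound is (12), after rescaling, because $\nu_1\ge\beta$. For positivity, write
$$
S_1=\frac{\alpha d}{bq}\sum_{i,j}u_{ij,1}^2+S'.
$$
Reverse all signs $\varepsilon$ and coordinates $2,\dots,d$ of all directions. This negates $S'$ and preserves the first term. So $h_1$ is the probability that the first term exceeds $|S'|$. This probability is positive: each $u_{ij}$ can lie near a unit vector that is orthogonal to $G_i-\alpha e_1/b$ and has nonzero first coordinate.

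By Proposition 3, any choice with $\langle M,h\rangle<0$ gives
$$
\mathcal F_{\rm best}\ge c\sigma\alpha/b.\tag{23}
$$

Suppose further that, for some $\ell\in[1,b]$, one choice of $(\alpha,\beta)$ has $\langle M,h\rangle\le-c\ell$, and all choices have $P\le C\ell$. Join that choice linearly to
$$
\alpha=\max\{\ell,\sqrt\ell\,b^{1/4}\},\qquad\beta=\sqrt b .
$$
At this endpoint, (22) gives $\langle M,h\rangle\le C\ell$. Proposition 3 then yields
$$
\mathcal F_{\rm rand}\ge c\sigma(\ell+\sqrt\ell\,b^{1/4})/b.\tag{24}
$$

**Sparse rare gradients.** Let $v_j=e_{j+1}$ and $r=1+\lfloor c_1k\rfloor$, where $c_1\le1/3$ is small. Then $r\le\min\{b,d-1\}$. Take
$$
\beta=\sqrt{c_1Q},\qquad\alpha=c_2\max\{k,\sqrt k\,Q^{1/4}\},\qquad c_2^2\le c_1 .
$$
Fix $l\in\{2,\dots,r+1\}$. With probability at least $7/8$, no sample has $V^0=e_l$. Conditionally on this event, $S_l=-X/16+X'$, where $X$ is the average of the $bq$ variables $du_{ij,l}^2$ and
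$$
\mathbb EX'^2\le C(\alpha^2/b+\beta^2+r-1)/q\le Cc_1 .
$$
If $X\le t$, at least half of its terms are at most $2t$. Hence $\Pr(X\le t)\le2\Pr(du_1^2\le2t)\le C\sqrt t$.

For small $c_1$, it follows that $\Pr(S_l<0)\ge(7/8)^2>3/4$. Thus $h_l\le-1/2$ and $P\le-c_1k/32$. By (22), $\alpha h_1\le Cc_2k/\sqrt{c_1}$. For small $c_2$ we conclude that $\langle M,h\rangle\le-ck$.

Now (23) gives the first two terms of $\Lambda$. Since $P\le r/16$ always holds, (24) applies with $\ell=k$.

**A dense rare gradient.** If $q\ge\min\{b,d\}$, the remaining terms of $\Lambda$ and $N$ are at most $k$, and we are done. So assume $q<\min\{b,d\}$, which gives $k=Q=q$. Take
$$
r=1,\qquad v_1=w=(0,1,\dots,1)/\sqrt{d-1},\qquad\beta=0 .
$$
Let $I$ count the samples with $V^0=w$, so that $\mathbb EI=1/8$. All other samples equal $g=(\alpha e_1-w/16)/b$.

Given $I=0$, we have $A_l=-\bar Ww_l/16\le0$ for $l\ge2$, where $\bar W$ is the average of all $W_{ij}$. The Paley–Zygmund inequality gives $\Pr(\bar W\ge1/2)\ge1/8$. Markov's inequality gives $\Pr(|Z|>6(1+\alpha)/\sqrt{bq})\le1/18$. By (3),
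$$
\mathbb E[\langle w,\operatorname{sign}S\rangle\mid I=0]\le-c\min\{\sqrt d,\sqrt{bq}/(1+\alpha)\}.
$$

Given a batch with $I\ge1$, replace every copy of $g$ by $\|g\|e_1$. By (3), this can only increase the expected signs of the coordinates $l\ge2$. After the replacement, $S_l$ is a linear combination, with coefficients not depending on $l$, of $Iq+1$ numbers. These are the $l$th coordinates of the rare samples' directions, and the sum of $u_{ij,1}u_{ij,l}$ over the other samples. Reversing coordinate $l$ of all directions negates exactly these numbers. Lemma 3 therefore bounds the conditional expectation of $\langle w,\operatorname{sign}S\rangle$ by $C\sqrt{Iq+1}$.

Altogether,
$$
\langle M,h\rangle\le\alpha-c\min\{\sqrt d,\sqrt{bq}/(1+\alpha)\}+C\sqrt q.\tag{25}
$$

Let $\Lambda_0=\min\{\sqrt d,(bq)^{1/4}\}$, and let $C'$ be a large constant. If $\Lambda_0\ge C'q$, then (25) is negative when $\alpha$ is a small constant times $\Lambda_0$. So (23) gives the last term of $\Lambda$.

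If $D\ge C'q$, then (25) is at most $-cD$ at $\alpha=1$, while $P\le CD$ always holds by (9). So (24) applies with $\ell=D$.

If either condition fails, the corresponding term is at most $C'k$ and is covered by the sparse example. Since $N=k+D$, both lower bounds in (7) follow. □

## 6 PROOF OF THEOREM 2

**Upper bounds.** We verify (6) with
$$
s=\sigma/\sqrt{nq},\qquad a=C\sigma/(nq^{3/2}),\qquad\lambda=C\sigma/(nq).
$$
Let $y=\|\nabla f(x)\|$. If $y\le\sigma/(nq^{3/2}\sqrt d)$, then (6) follows from $|\mathcal D(x)|\le\sqrt d\,y$.

Otherwise, put $\bar\sigma=\max_i\|\nabla f_i(x)\|\in[y,\sigma]$. Regard $q$ copies of each $\nabla f_i(x)/\bar\sigma$ as a deterministic batch of size $nq$, with one direction per sample. Then $K=nqy/\bar\sigma$ and $q\le\Gamma^2\le nq$.

The condition on $\mu$ and the lower bound on $\bar\sigma$ allow us to apply Proposition 1 to $\tilde S=nq\hat g/\bar\sigma$. For $q\ge72$, it gives
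$$
\mathcal D(x)\ge\frac{\bar\sigma}{nq}\big(cH_\Gamma(K)-C/\Gamma\big).
$$
The negative term is at most $a$. It is absorbed once $K$ exceeds a large constant, which holds when $y\ge\lambda$. Also $\frac{\bar\sigma}{nq}H_\Gamma(K)\ge H_s(y)$. This proves (6). Proposition 2 gives the upper bounds, because $a+\sqrt{sa}\le C\sigma/(n^{3/4}q)$.

**Lower bounds.** Let $p=\lfloor(n-3)/3\rfloor\asymp n$, and let $\alpha_0$ be a small absolute constant. Take the following component gradients:

- the three vectors $e_2$, $-e_2/2$, $-e_2/2$;
- $p$ copies of $(\alpha e_1+\alpha_0e_2)/(pq)$;
- $p$ copies each of $\beta e_1$ and $-\beta e_1$;
- zero for any remaining components.

Here $0<\alpha\le p^{1/4}$ and $0\le\beta\le1$. The mean $m$ satisfies $nq\,m=\alpha e_1+\alpha_0e_2$. Apply (12) to $qS$, viewed as above as a batch of size $nq$. This gives
$$
|h_1|\le\frac{C(1+\alpha)}{\sqrt{q(1+p\beta^2)}},\qquad|h_2|\le\frac C{\sqrt q}.\tag{26}
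$$

Also $h_1>0$. Indeed, the part of $S_1$ proportional to $\alpha$ is positive. The rest changes sign when we reverse all second coordinates and exchange the directions of the samples $\pm\beta e_1$. The first part dominates when the directions of the second group are near $e_1$ and all others are near $e_3$.

*The ascending endpoint.* Let $\beta=0$ and $\alpha\le\alpha_0$. Write $qS_2=\Sigma+\Sigma'$, where $\Sigma$ comes from the first three components. The two parts are independent, and $\mathbb E|\Sigma'|\le2\alpha_0$.

The variable $\Sigma$ is a sum of $q$ independent copies of $X=X_1-(X_2+X_3)/2$, where the $X_i$ are independent copies of $du_1^2$. We have $\mathbb EX=0$, $\mathbb EX^4\le C$, and
$$
\kappa_2:=\mathbb EX^2=\frac{3(d-1)}{d+2}\in\Big[\frac65,3\Big],\qquad
\kappa_3:=\mathbb EX^3=\frac{6(d-1)(d-2)}{(d+2)(d+4)}\ge\frac{12}{35}.
$$
Let $\phi$ be the characteristic function of $X$. For fixed $t>0$, Taylor expansion gives, as $q\to\infty$ and uniformly in $d$,
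$$
\sqrt q\operatorname{Im}\big(\phi(t/\sqrt q)^q\big)=-\tfrac16\kappa_3t^3e^{-\kappa_2t^2/2}+o(1).
$$
We have $|\phi|\le\zeta$, $|\operatorname{Im}\phi(t)|\le Ct^3$, and $|\operatorname{Im}z^q|\le q|z|^{q-1}|\operatorname{Im}z|$. By Lemma 2, the left side is therefore at most $Ct^3(1+ct^2)^{-2}$ in absolute value for $q\ge9$. Integrating against $\frac2\pi\,dt/t$ gives, uniformly in $d$,
$$
\sqrt q\,\mathbb E\operatorname{sign}\Sigma=-\frac{\kappa_3}{3\sqrt{2\pi}\,\kappa_2^{3/2}}+o(1).
$$

By Lemma 2, $\Sigma$ has density at most $C/\sqrt q$. Adding $\Sigma'$ thus changes its expected sign by at most $C\alpha_0/\sqrt q$. For large $q_0$ and small $\alpha_0$, we get $h_2\le-c/\sqrt q$. Now let $\alpha$ be a sufficiently small constant multiple of $\alpha_0$. By (26),
$$
nq\langle m,h\rangle=\alpha h_1+\alpha_0h_2\le-c/\sqrt q .
$$

*The other endpoint.* At $\alpha=p^{1/4}$ and $\beta=1$, (26) gives $nq\langle m,h\rangle\le C/\sqrt q$.

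Join the two endpoints linearly. Proposition 3 applies with an absolute constant $B$ and gives
$$
\mathcal F_{\rm best}\ge\frac{c\sigma}{nq},\qquad\mathcal F_{\rm rand}\ge\frac{c\sigma p^{1/4}}{nq}\ge\frac{c\sigma}{n^{3/4}q}.\qquad\square
$$
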